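# On the Asymptotic Optimality of Nearest Neighbor Classification With Adaptive k: A Short Proof

Claude

*Autonomous unpublished manuscript*

The adaptive nearest neighbor classifier of Ghosh (2007) inspects several neighborhoods of an observation and assigns it to the class that attains the largest Bayesian strength. The published proof that its misclassification rate converges to the Bayes risk rests on a separate limit theorem for strength functions and on an analysis of the selected number of neighbors. This article gives a short proof that needs neither. The strength is bounded by one application of Chebyshev's inequality, and the neighbors for all sample sizes are generated from one Poisson process per class. The strong law of large numbers then keeps the strength of an inferior class away from one, while the strength of an optimal class comes arbitrarily close to one. The proof also covers ties between optimal classes, and it does not need the densities to be continuous.

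**Key Words:** Bayes risk; Bayesian strength function; Chebyshev's inequality; Coupling; Order statistics; Poisson process.

## 1. INTRODUCTION

The $k$-nearest neighbor rule (see, e.g., Fix and Hodges 1951; Cover and Hart 1967) classifies a point $\mathbf{x}$ by a vote among the $k$ training observations closest to it. If $k\to\infty$ and $k/n\to0$ as the sample size $n$ grows, its error rate converges to the Bayes risk (Stone 1977). Ghosh (2007) let $k$ depend on $\mathbf{x}$ and on the labels near $\mathbf{x}$. His rule converts each vote into the Bayesian strengths of Ghosh, Chaudhuri, and Murthy (2005), and follows the strongest vote among $k=1,\ldots,\beta_n$. Although very small values of $k$ always remain eligible, his main result (Theorem 3 of that article) states that the rule is asymptotically optimal whenever $\beta_n\to\infty$ and $\beta_n/n\to0$.

The only earlier proof known to us is the original one. It quotes a limit theorem from Ghosh (2004, Theorem 4.3): along any fixed sequence $k_n\to\infty$ with $k_n/n\to0$, the strength of a class tends in probability to one if that class is the unique Bayes class, and to zero otherwise. It then argues that the selected $k$ tends to infinity, and applies the limit theorem at that $k$.

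Two further arguments are needed to complete this route. First, the selected $k$ depends on the labels, so convergence along fixed sequences does not directly apply to it. Second, the limit theorem cannot hold where two classes tie for the largest posterior probability, because the strengths add up to one. With three or more classes, such ties can occupy a set of positive probability on which an inferior class still has to be excluded.

Related results concern other rules. Data-based choices of a single $k$ are discussed by Devroye, Györfi, and Lugosi (1996, chap. 26). Balsubramani, Dasgupta, Freund, and Moran (2019) used uniform large deviation bounds to prove the consistency of a rule that stops at the first $k$ at which the lead in the vote is of order $\sqrt{k\log n}$. That threshold rules out small neighborhoods by design, whereas Ghosh's rule has no threshold.

In this article we do not study the selected $k$. We compare the highest strengths reached by two classes, along a single realization of a coupling. No consistency theorem for nearest neighbor methods or for posterior distributions is used, and no exponential inequality is needed.

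We retain three ideas from Ghosh (2007): the observation that boundedly many neighbors cannot give a strength near one, the gamma representation that he used for computing strengths, and the reduction to a single point by dominated convergence. The coupling is the classical representation of uniform order statistics by exponential sums (see, e.g., Pyke 1965), which is a standard tool for nearest neighbor distances (see, e.g., Biau and Devroye 2015). Poisson models for nearest neighbor classification also appear in Hall, Park, and Samworth (2008) and in Gadat, Klein, and Marteau (2014).

## 2. DESCRIPTION OF THE CLASSIFIER AND THE MAIN RESULT

Consider $J\ge2$ populations on $R^d$ with densities $f_1,\ldots,f_J$ and positive prior probabilities $\pi_1,\ldots,\pi_J$. The training sample consists of independent observations, $n_j$ of them from $f_j$, and $n=\sum_j n_j$. Distances are Euclidean, although any fixed norm can be used.

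### 2.1 A Bound for the Bayesian Strength Function

Let $\mathbf{t}=(t_1,\ldots,t_J)$ be a vector of class counts with total $|\mathbf{t}|=k\ge1$. Let $\xi_k$ be a prior density on the simplex of probability vectors $\mathbf{p}$, and put $A_j=\{\mathbf{p}:p_j=\max_i p_i\}$. The strength of class $j$ is the posterior probability of $A_j$:

$$S(j\mid\mathbf{t})=\int_{A_j}\prod_i p_i^{t_i}\,\xi_k(\mathbf{p})\,d\mathbf{p}\Big/\int\prod_i p_i^{t_i}\,\xi_k(\mathbf{p})\,d\mathbf{p}.$$

These $J$ numbers add up to one. The classifier implemented by Ghosh (2007) takes every $\xi_k$ to be uniform. At no extra cost, we allow any priors, symmetric or not, for which

$$0<c_1\le\xi_k(\mathbf{p})\le c_2<\infty\quad\text{for all }k\text{ and }\mathbf{p}.\tag{1}$$

The following lemma contains everything else that we need about the strength function.

**Lemma 1.** *Under (1), $S(j\mid\mathbf{t})<1$ for all $j$ and $\mathbf{t}$. Moreover, with $C=3c_2/c_1$,*

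$$S(j\mid\mathbf{t})\le\frac{C\,|\mathbf{t}|}{(t_i-t_j)^2}\quad\text{whenever }t_i>t_j.\tag{2}$$

### 2.2 The Adaptive Classifier

Let $\mathbf{t}_k$ be the vector of class counts among the $k$ nearest neighbors of $\mathbf{x}$. For an integer upper bound $\beta_n$, define the *record* of class $j$ by

$$R_n(j)=\max_{1\le k\le\beta_n}S(j\mid\mathbf{t}_k).$$

The adaptive classifier $d_{n,\beta_n}(\mathbf{x})$ chooses a class with the highest record, with ties resolved by any measurable rule. The sequential algorithm of Ghosh (2007, sec. 3) computes this decision. Given the training sample, the misclassification rate is

$$\Delta_{n,\beta_n}=\sum_j\pi_j\int I\{d_{n,\beta_n}(\mathbf{x})\ne j\}f_j(\mathbf{x})\,d\mathbf{x}.$$

The Bayes risk is $\Delta^*=1-\int\max_j\pi_jf_j(\mathbf{x})\,d\mathbf{x}$.

### 2.3 Large Sample Behavior of the Misclassification Rate

**Theorem 1.** *Let $f_1,\ldots,f_J$ be any densities, and let $n_j/n\to\pi_j$ for each $j$. Suppose that the priors $\xi_k$ are uniform or, more generally, satisfy (1). If $\beta_n\to\infty$ and $\beta_n/n\to0$, then*

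$$E|\Delta_{n,\beta_n}-\Delta^*|\to0.$$

*In particular, $\Delta_{n,\beta_n}\to\Delta^*$ in probability.*

For continuous densities, this gives Theorem 3 of Ghosh (2007). We have written out two conventions that are implicit there.

The first is that the limiting sampling fractions $\lambda_j=\lim n_j/n$ equal the $\pi_j$. This cannot be omitted, because the classifier does not use the $\pi_j$. For instance, with equal samples from $N(-1,1)$ and $N(1,1)$, both class-wise error rates tend to $\Phi(-1)>0.15$. If $\pi_1=0.9$, however, the Bayes risk is at most $0.1$.

The second is the choice of $\xi_k$, which cannot be completely arbitrary. If these priors give no mass to $A_1$, then class 1 is never chosen. Priors outside (1) are discussed at the end of the Appendix.

## 3. CONCLUDING REMARKS

The proof in the Appendix shows why the classifier needs no lower bound on $k$. An inferior class can do well among the first few neighbors, but the strong law allows it only finitely many favorable count vectors. Its record therefore stays below a random level $M<1$ that does not depend on $n$. An optimal class passes this level with a number of neighbors that also does not depend on $n$, so $\beta_n$ may grow arbitrarily slowly.

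Where the Bayes class is unique, the strong law is the only probabilistic limit theorem required. The central limit theorem and the zero-one law enter only at ties. Theorem 1 also holds for an iid sample from the mixture of the populations. Indeed, $n_j/n\to\pi_j$ almost surely in that case, and one can condition on the sequence of labels and use bounded convergence.

## APPENDIX

**Proof of Lemma 1:** The posterior density is positive in the interior of the simplex, so $S(j\mid\mathbf{t})<1$. Under the uniform prior, the posterior is Dirichlet. It is the law of $(G_1,\ldots,G_J)/\sum_iG_i$, where the $G_i$ are independent gamma variables with mean and variance $t_i+1$. By Chebyshev's inequality,

$$S(j\mid\mathbf{t})\le P(G_i-G_j\le0)\le\frac{t_i+t_j+2}{(t_i-t_j)^2}\le\frac{3|\mathbf{t}|}{(t_i-t_j)^2}.$$

A prior satisfying (1) multiplies the ratio defining $S(j\mid\mathbf{t})$ by at most $c_2/c_1$. □

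We use the following classical fact (see, e.g., Pyke 1965). *If $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit rate Poisson process, then $(\Gamma_1,\ldots,\Gamma_m)/\Gamma_{m+1}$ is distributed as an ordered sample of size $m$ from $U(0,1)$.*

**Proof of Theorem 1:** Writing $a_j=\pi_jf_j(\mathbf{x})$, we have

$$0\le\Delta_{n,\beta_n}-\Delta^*=\int\sum_j\big(\max_ia_i-a_j\big)\,I\{d_{n,\beta_n}(\mathbf{x})=j\}\,d\mathbf{x}.$$

By Fubini's theorem and dominated convergence, it suffices to show, for almost every $\mathbf{x}$, that a class with $a_j<\max_ia_i$ is chosen with probability tending to zero.

Let $B(v)$ be the closed ball of volume $v$ centered at $\mathbf{x}$, and let $F_j(v)=\int_{B(v)}f_j$. Fix a point $\mathbf{x}$ at which $F_j(v)/v\to f_j(\mathbf{x})$ as $v\downarrow0$, for all $j$. Every point has this property if the densities are continuous. In general almost every point has it, by Lebesgue's differentiation theorem. Number the classes so that $a_1=\max_ia_i>a_2$, where class 2 is the one to be excluded. We shall prove that $P\{R_n(2)<R_n(1)\}\to1$.

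*The coupling.* Let $\mathbf{T}_n(s)=(T_{1n}(s),\ldots,T_{Jn}(s))$ be the class counts in $B(s/n)$, and put $b_n=2\beta_n/a_1=o(n)$. For an observation from class $j$, the volume $V$ of the smallest ball $B(v)$ containing it has the continuous distribution function $F_j$. We can thus generate $V$ as $F_j^{-1}(U)$ with $U$ uniform, so that $V\le v$ exactly when $U\le F_j(v)$.

For each $n$, the law of the records depends only on the joint law of these volumes. We may therefore generate the ordered uniforms for all $n$ from the same independent unit rate Poisson processes $N_1,\ldots,N_J$, with arrival times $\Gamma_{j,m}$. Once $n$ is so large that every $F_j(b_n/n)<1$, this gives

$$T_{jn}(s)=N_j\big(\Gamma_{j,n_j+1}F_j(s/n)\big)=N_j\big(\{a_j+o(1)\}s\big),\qquad0<s\le b_n.\tag{3}$$

Almost surely, the $o(1)$ term tends to zero uniformly in $s$ as $n\to\infty$, because $\Gamma_{j,n_j+1}/n\to\pi_j$ by the strong law and $b_n/n\to0$.

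Put $\mathbf{W}(s)=(N_1(a_1s),\ldots,N_J(a_Js))$. Almost surely, $N_j(u)/u\to1$ as $u\to\infty$, and $N_j$ has no jump at any of the points $a_j,2a_j,3a_j,\ldots$. So (3) shows that, almost surely,

(a) $\mathbf{T}_n(s)/s\to(a_1,\ldots,a_J)$ as $n,s\to\infty$ subject to $s\le b_n$;

(b) for each positive integer $s$, $\mathbf{T}_n(s)=\mathbf{W}(s)$ for all large $n$.

*The record of class 2 stays away from one.* By (a), $T_{1n}(b_n)/\beta_n\to2$. The distances from $\mathbf{x}$ are almost surely distinct. Hence, for large $n$, each of $\mathbf{t}_1,\ldots,\mathbf{t}_{\beta_n}$ equals $\mathbf{T}_n(s)$ for some $s\le b_n$.

Since $a_1>a_2$, (2) gives $S(2\mid\mathbf{T}_n(s))=O(1/s)$ in the limit considered in (a). Thus there is a random integer $s_0$ such that, for all large $n$, this strength is at most $1/2$ for $s_0\le s\le b_n$. By (b), for all large $n$, the vectors $\mathbf{T}_n(s)$ with $s\le s_0$ are bounded coordinatewise by $\mathbf{W}(s_0)$. Only finitely many nonzero count vectors satisfy this bound, and each gives a strength less than one by Lemma 1. Consequently, there is a random $M<1$ such that

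$$R_n(2)\le M\quad\text{for all large }n.\tag{4}$$

*The record of class 1 passes $M$.* For positive integers $s$, consider the normalized lead

$$D(s)=\min_{j\ne1}\{W_1(s)-W_j(s)\}/\sqrt{s}.$$

We claim that $\limsup D(s)=\infty$ almost surely. If $a_1>a_j$ for all $j\ne1$, this is immediate from the strong law. Otherwise we use a textbook argument for random walks. Put $Z_j(s)=\{W_j(s)-a_js\}/\sqrt{s}$, so that $D(s)\ge Z_1(s)-\max_{j\ne1}Z_j(s)$. The $Z_j(s)$ converge in law to independent $N(0,a_j)$ variables, and $a_1>0$. So, for every $L$,

$$P\{D(s)>L\text{ infinitely often}\}\ge\limsup_sP\{D(s)>L\}>0.$$

Now $\limsup D(s)$ is a tail function of the independent increments $\mathbf{W}(s)-\mathbf{W}(s-1)$. By Kolmogorov's zero-one law it is almost surely constant, and the display shows that the constant is $\infty$.

Whenever $D(s)>0$, summing (2) over $j\ne1$ gives

$$1-S(1\mid\mathbf{W}(s))\le\frac{(J-1)C}{D(s)^2}\cdot\frac{|\mathbf{W}(s)|}{s}.$$

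Since $|\mathbf{W}(s)|/s\to\sum_ja_j$, some integer $s$ satisfies $S(1\mid\mathbf{W}(s))>M$. Fix this $s$ and let $k=|\mathbf{W}(s)|$. For all large $n$, we have $k\le\beta_n$, and $\mathbf{t}_k=\mathbf{W}(s)$ by (b).

Together with (4), this shows that, almost surely under the coupling, $R_n(2)\le M<R_n(1)$ for all large $n$. Hence $P\{R_n(2)<R_n(1)\}\to1$. □

**Remark (other priors).** Suppose that $J=2$, or that the Bayes class is unique for almost every $\mathbf{x}$ with $\sum_j\pi_jf_j(\mathbf{x})>0$. Then Theorem 1 also holds for any fixed prior density $\xi_k=\xi$ that gives positive mass to every nonempty open subset of the simplex.

To see this, note that all strengths are still less than one. In the absence of ties, the proof needs (2) only for the following conclusion: if $k=|\mathbf{t}|\to\infty$ and $\mathbf{t}/k\to\mathbf{q}\notin A_j$, then $S(j\mid\mathbf{t})\to0$. This follows from the usual Laplace argument. The continuous function $g(\mathbf{p})=\prod_{i:q_i>0}p_i^{q_i}$ has its unique maximum on the simplex at $\mathbf{q}$. The $k$th root of the numerator of $S(j\mid\mathbf{t})$ has upper limit at most $\max_{A_j}g<g(\mathbf{q})$. Restricting the denominator to small balls in the interior of the simplex, arbitrarily near $\mathbf{q}$, shows that its $k$th root has lower limit at least $g(\mathbf{q})$. The ratio therefore tends to zero.

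## REFERENCES

Balsubramani, A., Dasgupta, S., Freund, Y., and Moran, S. (2019), "An Adaptive Nearest Neighbor Rule for Classification," arXiv:1905.12717.

Biau, G., and Devroye, L. (2015), *Lectures on the Nearest Neighbor Method*, Cham: Springer.

Cover, T. M., and Hart, P. E. (1967), "Nearest Neighbor Pattern Classification," *IEEE Transactions on Information Theory*, 13, 21–27.

Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, New York: Springer.

Fix, E., and Hodges, J. L. (1951), "Discriminatory Analysis—Nonparametric Discrimination: Consistency Properties," Project 21-49-004, Report 4, US Air Force School of Aviation Medicine, Randolph Field.

Gadat, S., Klein, T., and Marteau, C. (2014), "Classification With the Nearest Neighbor Rule in General Finite Dimensional Spaces: Necessary and Sufficient Conditions," arXiv:1411.0894.

Ghosh, A. K. (2004), "Some Nonparametric and Semiparametric Methods for Discriminant Analysis," Ph.D. thesis, Indian Statistical Institute, Kolkata. Cited as quoted in Ghosh (2007, Result 1).

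——— (2007), "On Nearest Neighbor Classification Using Adaptive Choice of k," *Journal of Computational and Graphical Statistics*, 16, 482–502.

Ghosh, A. K., Chaudhuri, P., and Murthy, C. A. (2005), "On Visualization and Aggregation of Nearest Neighbor Classifiers," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 1592–1602.

Hall, P., Park, B. U., and Samworth, R. J. (2008), "Choice of Neighbor Order in Nearest-Neighbor Classification," *The Annals of Statistics*, 36, 2135–2152.

Pyke, R. (1965), "Spacings" (with discussion), *Journal of the Royal Statistical Society*, Series B, 27, 395–449.

Stone, C. J. (1977), "Consistent Nonparametric Regression" (with discussion), *The Annals of Statistics*, 5, 595–645.
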